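# Mean-Field Control of Average-Reward Restless Bandits that Share a Global State

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless bandits with many arms can be controlled almost optimally in the long run by solving a fluid relaxation. The known average-reward guarantees require the arms to evolve independently given the actions, or their common environment to be so fast that it averages out. We consider $N$ arms, subject to several budget constraints, that share an observed global state moving on their own time scale. Its transition law may be a Lipschitz function of the population, with fixed support. Whittle's relaxation is then no longer tight. We show that if the single-arm problem is communicating, the optimal average reward is within $\mathcal O(1/\sqrt N)$ of the gain of a stochastic Mean-Field Control (MFC) problem, and that this order cannot be improved. A stationary policy obtained from the MFC problem has optimality gap $\mathcal O(1/\sqrt N)$. No indexability, global attractor or aperiodicity condition is needed. In the special case of an exogenous global state, all arms may be different. For this case we give an algorithm with gap $\mathcal O(1/H+1/\sqrt N)$ that solves linear programs of horizon $H$. It yields an asymptotically optimal policy whose running time is polynomial in $N$.

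## 1 Introduction

In many allocation problems, a large number of small units compete for a scarce resource period after period. An aggregator decides which batteries to charge, a maintenance team which machines to service, and a base station which users to serve. The restless bandit (Whittle, 1988) and its multi-action form, the weakly coupled Markov decision process (MDP), are the standard models. Solving them exactly is PSPACE-hard (Papadimitriou and Tsitsiklis, 1999), so one looks for policies whose loss per arm vanishes as the number of arms grows.

For the long-run average reward, such policies are built from a linear program (LP) that imposes the budget only on average. Its solution is a fixed distribution of the arms over their states, and the policy holds the population near it. This works because independent fluctuations cancel. Batteries, however, face the same weather and the same electricity price, and the price responds to their total demand. A shared state of this kind moves the whole population at once. There is then no fixed distribution to hold, and the LP can overestimate the reward per arm by a constant (Section 8).

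What is the large-population limit of the optimal average reward when the arms share a state, and which policy attains it? Duran and Verloop (2018) answer this question when the environment is accelerated with the population. Brown and Zhang (2022) answer it for an exogenous state and a fixed horizon. To our knowledge, the average-reward question on a common time scale has remained open, even for an exogenous environment with two states. We answer it for communicating arms.

### 1.1 Our Contribution

Theorem 1 identifies the limit as the gain of an MFC problem whose state is the pair (distribution of local states, global state). It bounds both the approximation error and the optimality gap of a stationary policy by $\mathcal O(1/\sqrt N)$. The population may influence the global state, in which case the limit problem need not be convex. Theorem 2 obtains the same gap for fully heterogeneous arms in an exogenous environment. It also gives a polynomial-time policy with gap $\mathcal O(1/\log N)$.

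Our starting point is an idea of Mondal, Aggarwal and Ukkusuri (2023), developed for discounted multi-agent learning without constraints. Once the path of the global state is fixed, the infinite population evolves deterministically. Two populations can therefore be compared along the same path, and a change in the law of that path is paid for in total variation. This makes the mean-field value Lipschitz, and one then telescopes it along the trajectory of the finite system.

Their Lipschitz constant grows exponentially with the horizon, so their theorem needs a small discount factor. The average reward requires a constant that stays bounded as the discount factor tends to one. We obtain it by letting one population *pursue* the other along the common path, without exceeding any budget. A combinatorial lemma shows that communication alone makes pursuit possible.

### 1.2 Related Works

**Independent Arms:** Weber and Weiss (1990), Verloop (2016) and Gast, Gaujal and Yan (2021) prove asymptotic optimality under global attractor conditions. Hong et al. (2023, 2024) obtain an $\mathcal O(1/\sqrt N)$ gap under weaker conditions, and Zhang, Hong and Wang (2025) extend it to heterogeneous arms. Our algorithm borrows virtual arms and a priority order on arm identities from these three papers. Yan (2024) and Goldsztajn and Avrachenkov (2024) split the population into an aligned part and a steered part. Our pursuit lemma adapts that device to a randomly moving target. All these results compare with the stationary LP.

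**Arms in a Common Environment:** Duran and Verloop (2018) treat a rapidly varying, unobserved environment. Duran, Ayesta and Verloop (2022) compute Whittle indices for observed environments. Brown and Zhang (2022) introduce the history-dependent fluid relaxation used in Section 5, and show that multipliers depending only on the current signal leave a gap linear in $N$. Their guarantees are not uniform in the horizon.

**Mean-Field Control:** Motte and Pham (2023) give convergence rates for discounted MFC with common noise. Bäuerle (2023) studies the average-reward limit problem and relates it to the discounted finite system. Neither identifies the limit of the finite-population average reward. For general mean-field interactions, that limit differs from the mean-field gain (Section 8).

## 2 Restless Bandits with Shared Global State

There are $N$ arms with local state space $\mathcal X$ and action space $\mathcal U$, and a global state in $\mathcal G$. All three sets are finite. At time $t$, a controller observes the local states $x_t^i$ and the global state $g_t$, and selects actions $u_t^i$. Let $\mu_t^N\in\Delta(\mathcal X)$ and $y_t^N\in\Delta(\mathcal X\times\mathcal U)$ be the empirical state and state-action distributions. In every period, the actions must satisfy

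$$\sum_{x,u}y_t^N(x,u)\,c_k(x,u,g_t)\le b_k(g_t),\qquad k=1,\dots,K.\tag{1}$$

The costs lie in $[0,1]$, a *passive* action $0$ has zero costs, and all budgets are at least some $b\in(0,1]$. The reward is $r_t=r(y_t^N,g_t)\in[0,1]$. Given the history, the next states

$$x_{t+1}^i\sim P(x_t^i,u_t^i,g_t),\qquad g_{t+1}\sim P_G(y_t^N,g_t)$$

are independent. We write $p$ for the smallest positive entry of $P$.

A policy $\pi$ is any randomized, history-dependent rule obeying (1). For given initial states, define

$$\rho_N(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t<T}r_t,\qquad \rho_N^*=\sup_\pi\,\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t<T}r_t.$$

## 3 Mean-Field Control (MFC) Framework

For $\mu\in\Delta(\mathcal X)$, let $\mathcal Y(\mu,g)$ be the set of $y\in\Delta(\mathcal X\times\mathcal U)$ that have first marginal $\mu$ and satisfy (1) at $g$. A *plan* chooses $y_t\in\mathcal Y(\mu_t,g_t)$ as a function of $g_{0:t}=(g_0,\dots,g_t)$. The infinite population evolves by

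$$\mu_{t+1}=P^{\rm MF}(y_t,g_t)\triangleq\sum_{x,u}y_t(x,u)P(x,u,g_t),\qquad g_{t+1}\sim P_G(y_t,g_t).$$

For $\gamma\in(0,1)$, let $V_\gamma(\mu,g)$ be the supremum of $\mathbb E\sum_t\gamma^t r(y_t,g_t)$ over plans. It satisfies the Bellman equation

$$V_\gamma(\mu,g)=\max_{y\in\mathcal Y(\mu,g)}Q_\gamma(y,g),\qquad Q_\gamma(y,g)\triangleq r(y,g)+\gamma\sum_{g'}P_G(y,g)(g')\,V_\gamma(P^{\rm MF}(y,g),g').\tag{2}$$

For continuous $r$ and $P_G$ the maximum is attained, since $\mathcal Y$ has a compact graph and $V_\gamma$ is upper semicontinuous.

Equation (2) defines a stationary $N$-arm policy $\pi_\gamma$. At $(\mu_t^N,g_t)$, take a maximizer $y^*$. For each $x$ and $u\ne0$, give action $u$ to $\lfloor Ny^*(x,u)\rfloor$ arms in state $x$, and leave the remaining arms passive. Then (1) holds and

$$|y_t^N-y^*|_1\le 2|\mathcal X||\mathcal U|/N.\tag{3}$$

## 4 Approximation Result

We need one assumption on the global state and one on the arms.

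**Assumption 1.** For all $y,y'$ and $g$:

(a) $|r(y,g)-r(y',g)|\le L_R|y-y'|_1$;

(b) $|P_G(y,g)-P_G(y',g)|_1\le L_G|y-y'|_1$;

(c) $P_G(y,g)$ and $P_G(y',g)$ have the same support.

Thus the population can change how likely a global transition is, but not whether it is possible. We write $g\to g'$ for possible transitions. By compactness, each has probability at least some $\kappa>0$. Every exogenous Markov chain satisfies (b) and (c).

A vertex of a finite directed graph is *recurrent* if it can be reached back from every vertex that it leads to. The *single-arm graph* on $\mathcal X\times\mathcal G$ has an edge $(x,g)\to(x',g')$ whenever $g\to g'$ and $P(x,u,g)(x')>0$ for some $u$.

**Assumption 2.** Each initial pair $(x_0^i,g_0)$ is recurrent in the single-arm graph.

This holds for all initial states if the single-arm problem is communicating, that is, if the graph is strongly connected. It also covers finitely many communicating types of arms, by taking $\mathcal X$ to be a disjoint union. Nothing is required of the chain induced by an optimal policy.

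**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mu_0$ be the empirical distribution of the initial local states. Then $\rho_\infty\triangleq\lim_{\gamma\uparrow1}(1-\gamma)V_\gamma(\mu_0,g_0)$ exists. Moreover, for every $\gamma\in(0,1)$,*

$$|\rho_N^*-\rho_\infty|\le\frac{C}{\sqrt N},\qquad \rho_N^*-\rho_N(\pi_\gamma)\le C\left(1-\gamma+\frac1{\sqrt N}\right).$$

*The constant $C$ depends only on $|\mathcal X|,|\mathcal U|,|\mathcal G|,b,p,\kappa,L_R$ and $L_G$.*

Appendix A contains the proof. The first inequality says that the limits of large population and long horizon commute. The second gives a gap of $\mathcal O(1/\sqrt N)$ for any $\gamma\ge1-1/\sqrt N$.

**Remark 1.** Suppose that the arms may start anywhere, but reach recurrent pairs almost surely under every policy, as in unichain models. If $\rho_N^*$ does not depend on the initial states, the second inequality still holds. It suffices to apply it from the first time at which all arms are at recurrent pairs.

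## 5 Improvement in a Special Case

When the population has no influence on the global state, the arms need not be alike.

**Assumption 3.** The kernel $P_G$ does not depend on the population. Arm $i$ has its own kernel $P^i$, costs $c_k^i$ and reward $r^i\in[0,1]$, and $r_t=\frac1N\sum_i r^i(x_t^i,u_t^i,g_t)$. The costs are as in Section 2, and (1) applies to their average over the arms. All positive entries of the $P^i$ are at least $p$.

We apply Section 3 with $(i,x)$ in the role of the local state, each arm having mass $1/N$. Let $\Lambda_H(\hat\mu,g)$ be the largest expected reward of a plan over $H$ periods, starting from a distribution $\hat\mu$ on these pairs. This is an LP with at most $N|\mathcal X||\mathcal U|H|\mathcal G|^H$ variables. Put $\bar\rho=\liminf_T\Lambda_T(\hat\mu_0,g_0)/T$, where $\hat\mu_0$ is the initial empirical distribution.

**Theorem 2.** *Let Assumption 3 hold, and let each arm satisfy Assumption 2 in its own graph. There are an integer $\tau$ and a constant $C$, depending only on $|\mathcal X|,|\mathcal U|,|\mathcal G|,b,p$ and $\kappa$, with the following property. For every positive multiple $H$ of $\tau$, the policy $\pi^H$ of Section 7 obeys the budgets, and*

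$$\rho_N^*\le\bar\rho\le\rho_N(\pi^H)+C\left(\frac1H+\sqrt{\frac KN}\right).$$

The proof is in Appendix G. Fix the parameters other than $N$. Taking $H$ of order $\sqrt N$ gives the gap $\mathcal O(1/\sqrt N)$. Taking $H$ of order $\log N$ gives an LP of polynomial size and the gap $\mathcal O(1/\log N)$. Exact dynamic programming for these arms has $|\mathcal X|^N|\mathcal G|$ states.

## 6 Proof Outline

### 6.1 An Equivalent Representation

Two communicating arms may be unable ever to meet. This happens, for example, when the global state permutes the local states. We therefore compare only arms with a common origin, which we record in a permanent *label* $j\in\mathcal J$. For Theorem 1, the label is the arm's initial state. For Theorem 2, it is the arm's index. Let $w_j$ be the fraction of arms with label $j$, and let $x^j$ and $P^j$ be their initial state and kernel.

Define the states that label $j$ can occupy at time $t$ by $S_0^j=\{x^j\}$ and

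$$S_{t+1}^j=F^j(S_t^j,g_t),\qquad F^j(S,g)\triangleq\{x':P^j(x,u,g)(x')>0\text{ for some }x\in S,\ u\in\mathcal U\}.$$

The *extended global state* $h_t=(g_t,(S_t^j)_j)$ is a function of $g_{0:t}$. Its possible values and transitions form a finite directed graph $\mathcal H$.

For $h=(g,(S^j)_j)$, let $\mathcal D(h)$ be the set of distributions $\hat\mu$ on $\mathcal J\times\mathcal X$ such that each $\hat\mu(j,\cdot)$ has mass $w_j$ and support in $S^j$. Hats denote labelled quantities. Any decision taken at $\hat\mu\in\mathcal D(h)$ produces a distribution that lies in $\mathcal D(h')$ for *every* successor $h'$ of $h$. This holds for both the finite and the infinite population.

In the setting of Theorem 1, forgetting labels preserves feasibility and does not increase $L_1$ distances. Conversely, an unlabelled decision $y$ has the *lift* $\hat y(j,x,u)=\hat\mu(j,x)y(x,u)/\mu(x)$, with $0/0=0$.

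A path $h_t\to\dots\to h_{t+n}$ is *merging* if, for every $j$ and $x\in S_t^j$, applying $F^j(\cdot,g_t),\dots,F^j(\cdot,g_{t+n-1})$ to $\{x\}$ gives all of $S_{t+n}^j$.

**Lemma 1.** *Under Assumption 2, there is $\tau\ge1$, depending only on $|\mathcal X|$ and $|\mathcal G|$, such that every vertex of $\mathcal H$ starts a merging path of length $\tau$.*

We divide time into consecutive *windows* of $\tau$ steps. Given the past, each window is merging with probability at least $\kappa^\tau$. Put

$$\delta=(p/|\mathcal U|)^\tau,\qquad \eta=b\delta/4,\qquad C_1=\frac{2\tau}{\eta\kappa^\tau}.$$

Along a merging window, uniformly random actions take an arm from any state of $S_t^j$ to any state of $S_{t+\tau}^j$ with probability at least $\delta$.

### 6.2 Steps of the Proof

**Step 1:** One population can pursue another along the same global path. Their distance bound shrinks by the factor $1-\eta$ in each merging window (Lemma 2).

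**Step 2:** Telescoping along that path shows that $V_\gamma$ is Lipschitz on $\mathcal D(h)$. The constant involves the oscillation of $V_\gamma$, because the two populations induce different laws on paths (Lemma 3).

**Step 3:** For recurrent $h$, pursuit brings a near-minimizer of $V_\gamma$ close to a near-maximizer. With Step 2, this bounds the oscillation uniformly in $\gamma$ (Lemma 4).

**Step 4:** Once $h_t$ is recurrent, the $N$-arm system therefore satisfies the Bellman inequality up to $\mathcal O(1/\sqrt N)$, and $\pi_\gamma$ nearly attains equality (Lemma 5).

**Step 5:** We telescope along the $N$-arm trajectory. The time before $h_t$ becomes recurrent has bounded mean and is treated separately.

## 7 Algorithm for Heterogeneous Arms

With $N$ labels, the labelled empirical distribution is not close to its mean, so Step 4 is unavailable. We instead carry out the pursuit arm by arm. The policy $\pi^H$ maintains $h_t$ from time $0$ and repeats the following block of $H$ periods.

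**Algorithm 1.**

1. Compute an optimal plan $\hat y$ for $\Lambda_H$ from the current states. Give each arm a *virtual copy* in the same state. Rank the arms by a fresh uniformly random permutation, and set $s=0$.

2. In each window of the block, do the following.

   **(a)** Among the arms of rank greater than $s$, let $\mathcal A$ contain those whose state agrees with their copy, and let $\mathcal L$ contain the others. Choose $\mathcal E\subseteq\mathcal L$ with $|\mathcal E|=\lfloor b|\mathcal L|/2\rfloor$.

   **(b)** In each period $t$, the copy of arm $i$, in state $x$, independently draws an action with probabilities proportional to $\hat y_t(i,x,\cdot)$. Let $\bar c_{k,t}^i$ be its costs. Set
   $$\Delta_t=\max_k\max_{0\le n\le N}\Big[\sum_{{\rm rank}(i)>n}\bar c_{k,t}^i-(N-n)b_k(g_t)\Big],\qquad s\leftarrow\max\{s,\lceil2\Delta_t/b\rceil\}.$$
   The arms of $\mathcal A$ with rank greater than $s$ are *followers*. They play their virtual actions, and their copies adopt their new states. The arms of $\mathcal E$ play independent uniform actions, and all other arms are passive. The copies of non-followers are advanced by independent simulation.

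   **(c)** At the end of the window, put $s'=\lfloor(1-\eta)s\rfloor$ if it was merging, and $s'=s$ otherwise. Let $\ell$ count the arms of rank greater than $s'$ that disagree with their copies. Set $s\leftarrow\max\{s',\ell\}$.

Excluding the first $s$ ranks from the followers frees enough budget for the arms of $\mathcal E$ to search for their copies.

## 8 Examples

Below, $m$ is the fraction of arms in state $1$. Where actions matter, there are two, and activation costs one.

**No relaxation with finite memory is tight.** Let $\mathcal X=\mathcal G=\{0,1\}$, and let the $g_t$ be independent fair coins. Each arm adopts $g_t$ as its state with probability $1/2$, and otherwise keeps its state. Activating an arm in state $1$ earns one, and the budget is $1/3$. In the infinite population, $m_{t+1}=(m_t+g_t)/2$, whose limiting law is uniform on $[0,1]$. Hence $\rho_\infty=\mathbb E\min\{m,1/3\}=5/18$.

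Imposing the budget only in expectation given $g_t$ yields $1/3$. Conditioning also on the preceding $n$ global states yields $\mathbb E\min\{\bar m,1/3\}$, where $\bar m$ is the mean of $m$ given its first $n$ binary digits. This exceeds $5/18$ for every $n$, by Jensen's inequality and because $1/3$ is not dyadic.

**The approximation rate is optimal.** In the standard example, the states are redrawn uniformly from $\{0,1\}$ in every period, the reward is as above, and the budget is $1/2$. For even $N$,
$$\rho_\infty-\rho_N^*=\mathbb E\big(1/2-{\rm Bin}(N,1/2)/N\big)^+\sim(8\pi N)^{-1/2}.$$

**The structural conditions cannot be dropped.**

- *Fixed support.* Redraw the local states uniformly as above. Let $g\in\{0,1\}$ flip with probability $|m-1/2|$, and let the reward be $g$. From $m=1/2$ and $g=1$, we have $\rho_\infty=1$ and $\rho_N^*=1/2$.
- *Recurrence.* Redraw the states uniformly, except that a passive arm in state $1$ dies permanently. The budget is $1/2$, and the reward is the fraction alive. From $m=1/2$ with all arms alive, $\rho_\infty=1$. The finite system keeps losing arms while more than half survive, so $\rho_N^*\le1/2$.
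- *Interaction only through $g$ and the budgets.* Let each arm move to state $1$ with probability $2m-1/2$, clipped to $[1/4,3/4]$, and otherwise to $0$. Let the reward be $m$. From $m=3/4$, we have $\rho_\infty=3/4$, whereas irreducibility and symmetry give $\rho_N^*=1/2$.

## 9 Conclusions

For communicating restless bandits with a shared global state, stochastic MFC gives the limit of the optimal average reward, with the best possible error $\mathcal O(1/\sqrt N)$. The constants obtained from communication alone can be very large, and we have not optimized them. Our polynomial-time policy for heterogeneous arms attains only the gap $\mathcal O(1/\log N)$. We also leave open the case of fully heterogeneous arms that influence the global state.

## Appendix A: Proof of Theorem 1

Write $V(\hat\mu,h)=V_\gamma(\mu,g)$, where $\mu$ is obtained by forgetting labels and $g$ is the first component of $h$. Let $\Sigma(h)$ be the supremum minus the infimum of $V(\hat\mu,h')$ over all $h'$ reachable from $h$, including $h$, and all $\hat\mu\in\mathcal D(h')$. Then $\Sigma(h)\le1/(1-\gamma)$, and $\Sigma$ does not increase along edges. Also, $|\mathcal H|\le|\mathcal G|2^{|\mathcal X|^2}$.

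The constants $C_2,C_3,C_4$ below depend only on the parameters listed in Theorem 1. Lemmas 1–5 are proved in Appendices B–F.

### A.1 Continuity Lemmas

The first lemma holds in the settings of both theorems.

**Lemma 2.** *Let $\hat\mu_0,\hat\mu_0'\in\mathcal D(h)$. For every labelled plan $\hat y$ from $\hat\mu_0$, there is a labelled plan $\hat y'$ from $\hat\mu_0'$ such that, along every global path from $h$,*
$$|\hat\mu_t-\hat\mu_t'|_1\le|\hat y_t-\hat y_t'|_1\le2(1-\eta)^{M_t}|\hat\mu_0-\hat\mu_0'|_1.$$
*Here $M_t$ counts the merging windows completed by time $t$. If the global path is generated by $\hat y'$, then*
$$\mathbb E\sum_{t\ge0}|\hat y_t-\hat y_t'|_1\le C_1|\hat\mu_0-\hat\mu_0'|_1.\tag{4}$$

**Lemma 3.** *For $\hat\mu,\hat\mu'\in\mathcal D(h)$,*
$$|V(\hat\mu,h)-V(\hat\mu',h)|\le C_1\big(L_R+L_G\Sigma(h)\big)|\hat\mu-\hat\mu'|_1.$$

**Lemma 4.** *If $h$ is recurrent in $\mathcal H$, then $\Sigma(h)\le C_2$.*

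### A.2 Approximation Lemma

In the $N$-arm system, let $\mathcal F_t$ be the history up to and including the actions at time $t$. Define
$$W_t=V_\gamma(\mu_t^N,g_t),\qquad e_t=r_t+\gamma\,\mathbb E[W_{t+1}\mid\mathcal F_t]-W_t.$$

**Lemma 5.** *Under every policy, $e_t\le C_3(1+\Sigma(h_t))/\sqrt N$. Under $\pi_\gamma$, the same bound holds for $|e_t|$.*

### A.3 Proof of the Theorem

Let $\sigma$ be the first time at which $h_t$ is recurrent. From any vertex, some path of length at most $|\mathcal H|$ reaches a recurrent one. Hence $\mathbb E\sigma\le|\mathcal H|\kappa^{-|\mathcal H|}$ under every policy.

Put $\epsilon=1-\gamma$ and $v_t=\epsilon W_t\in[0,1]$. The definition of $e_t$ reads

$$\mathbb E[W_{t+1}\mid\mathcal F_t]-W_t=e_t-r_t+\mathbb E[v_{t+1}\mid\mathcal F_t].\tag{5}$$

Fix any policy. Multiply (5) by $\epsilon$, and use Lemma 5 with $\epsilon(1+\Sigma(h_t))\le2$. This gives $\mathbb E[v_{t+1}\mid\mathcal F_t]\le v_t+\epsilon+2C_3/\sqrt N$. By optional stopping,

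$$\mathbb Ev_\sigma\le v_0+\big(\epsilon+2C_3/\sqrt N\big)\mathbb E\sigma.\tag{6}$$

Summing (5) instead gives

$$\frac1T\sum_{t<T}\mathbb Er_t=\frac1T\sum_{t<T}\mathbb E[e_t+v_{t+1}]+\frac{W_0-\mathbb EW_T}{T}.$$

For fixed $\gamma$, all these variables are bounded. The last term and the contribution of the events $\{t<\sigma\}$ therefore vanish as $T\to\infty$. For $t\ge\sigma$, Lemmas 4 and 5 give $|v_{t+1}-v_\sigma|\le\epsilon C_2$ and $e_t\le C_3(1+C_2)/\sqrt N$. Thus

$$\limsup_T\frac1T\sum_{t<T}\mathbb Er_t\le\mathbb Ev_\sigma+\epsilon C_2+\frac{C_3(1+C_2)}{\sqrt N}.\tag{7}$$

Under $\pi_\gamma$, Lemma 5 is two-sided. The same argument then gives (6) and (7) with the inequalities reversed, the error terms negated, and $\liminf$ in place of $\limsup$. Consequently,

$$v_0-C_4(\epsilon+N^{-1/2})\le\rho_N(\pi_\gamma)\le\rho_N^*\le v_0+C_4(\epsilon+N^{-1/2}).\tag{8}$$

Replicate every arm $n$ times. This leaves $\mu_0$, and hence $v_0=(1-\gamma)V_\gamma(\mu_0,g_0)$, unchanged. By (8) for $nN$ arms, the upper and lower limits of $v_0$ as $\gamma\uparrow1$ differ by at most $2C_4/\sqrt{nN}$. Since $n$ is arbitrary, $\rho_\infty$ exists. Both inequalities of the theorem now follow from (8), with $C=2C_4$. ∎

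## Appendix B: Proof of Lemma 1

In a finite directed graph, every vertex leads to a recurrent vertex, and successors of recurrent vertices are recurrent.

Fix a label $j$. Let $\mathcal C$ be the set of vertices reachable from $(x^j,g_0)$ in its single-arm graph. By Assumption 2, $\mathcal C$ is strongly connected. Form the *subset graph* whose vertices are the pairs $(S,g)$ with $S\neq\emptyset$ and $S\times\{g\}\subseteq\mathcal C$. Its edges are $(S,g)\to(F^j(S,g),g')$ for $g\to g'$. For a global path $\omega$ starting at $g$, write $S\omega$ for the resulting set. This operation preserves inclusion.

Choose a recurrent vertex $(S^*,g^*)$ of the subset graph with $|S^*|$ as small as possible, and take $x^*\in S^*$. Some single-arm path leads from $(x^*,g^*)$ to $(x^j,g_0)$. Its global component takes $S^*$ to a set containing $x^j$. It follows that for every $h=(g,(S^l)_l)\in\mathcal H$, there is $\bar S\supseteq S^j$ such that $(\bar S,g)$ is reachable from $(S^*,g^*)$.

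Let $A$ be a nonempty subset of $S^j$. First follow a global path that takes $(A,g)$ to a recurrent vertex. Then continue it until the image of $(\bar S,g)$ is $(S^*,g^*)$, which is possible because $(S^*,g^*)$ is recurrent. For the combined path $\omega$,
$$A\omega\subseteq S^j\omega\subseteq\bar S\omega=S^*.$$
The vertex $(A\omega,g^*)$ is recurrent. Minimality of $|S^*|$ therefore forces $A\omega=S^j\omega$. This equality persists when $\omega$ is extended.

Starting from $h$, apply this argument successively to all pairs $(j,x)$ with $x\in S^j$. Each time, start at the current vertex of $\mathcal H$ and take for $A$ the current image of $\{x\}$. The concatenated path is merging, and so are its extensions.

The construction uses only the global graph and the distinct triples $(F^j,x^j,S^j)$, together with $g_0$ and $g$. For given $\mathcal X$ and $\mathcal G$, there are finitely many possibilities for these data. A common length $\tau$ therefore exists. ∎

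## Appendix C: Proof of Lemma 2

We maintain a decomposition $\hat\mu_t'=\beta_t+\phi_t$ into nonnegative measures and a number $s\in[0,1]$, constant within each window, such that

$$\beta_t\le(1-s)\hat\mu_t,\qquad|\phi_t|_1\le2s.\tag{9}$$

Initially, take $s=\frac12|\hat\mu_0-\hat\mu_0'|_1$ and $\beta_0=(1-s)\min\{\hat\mu_0,\hat\mu_0'\}$. Then $|\phi_0|_1=1-(1-s)^2\le2s$.

During a window, the part $\beta$ uses the action probabilities $\hat y_t(j,x,u)/\hat\mu_t(j,x)$. At the start of the window, split off the measure $(b/2)\phi$. It plays uniformly random actions throughout the window, while the rest of $\phi$ is passive. The sum of these three decisions is $\hat y_t'$.

The transitions are linear and preserve mass, so (9) persists. The $k$th cost is at most $(1-s)b_k(g_t)+bs\le b_k(g_t)$, so $\hat y_t'$ is feasible. Both $\hat y_t$ and $\hat y_t'$ dominate the decision of $\beta_t$, which has mass at least $1-2s$. Hence $|\hat y_t-\hat y_t'|_1\le4s$.

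After a non-merging window, we change nothing. Suppose that a merging window ends at time $t$. Put $f_j=|\phi_t(j,\cdot)|_1=w_j-|\beta_t(j,\cdot)|_1$. This mass was constant during the window, so the random actions ensure

$$\phi_t(j,x)\ge(b/2)\delta f_j=2\eta f_j\qquad\text{for all }x\in S_t^j.$$

Set $s^+=(1-\eta)s$ and $d=(1-s^+)\hat\mu_t-\beta_t\ge0$. The measure $d(j,\cdot)$ is supported in $S_t^j$ and has mass at most $f_j$. Therefore $2\eta d\le\phi_t$, and we may reassign $2\eta d$ from $\phi_t$ to $\beta_t$.

The new $\beta_t$ is at most $(1-s^+)\hat\mu_t$. Since $|d|_1=|\phi_t|_1-s^+$, the new $\phi_t$ has mass
$$(1-2\eta)|\phi_t|_1+2\eta s^+\le(2-4\eta)s+2\eta s=2s^+.$$
Thus (9) holds with $s^+$. The construction uses only the past of the global path, so it defines a plan and proves the first claim.

Finally, $\mathbb E(1-\eta)^{M_t}\le(1-\eta\kappa^\tau)^{\lfloor t/\tau\rfloor}$. Summing over $t$ gives (4). ∎

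## Appendix D: Proof of Lemma 3

Let $\hat y$ be the plan from $\hat\mu$ that always lifts a maximizer in (2). Let $\hat y'$ be the plan from $\hat\mu'$ given by Lemma 2. Both are deterministic functions of the global path. Generate that path by $g_{t+1}\sim P_G(y_t',g_t)$, and run both plans along it.

The values $V_\gamma(\mu_{t+1},g')$ with $g_t\to g'$ differ by at most $\Sigma(h)$. Equation (2) and Assumption 1 therefore give

$$V_\gamma(\mu_t,g_t)\le r(y_t',g_t)+\gamma\,\mathbb E[V_\gamma(\mu_{t+1},g_{t+1})\mid g_{0:t}]+\big(L_R+L_G\Sigma(h)\big)|y_t-y_t'|_1.$$

Multiply by $\gamma^t$, take expectations and sum. The value terms telescope, and $\mathbb E\sum_t\gamma^tr(y_t',g_t)\le V(\hat\mu',h)$. Now (4) bounds $V(\hat\mu,h)-V(\hat\mu',h)$ as claimed. Exchanging $\hat\mu$ and $\hat\mu'$ completes the proof. ∎

## Appendix E: Proof of Lemma 4

The vertices reachable from $h$ form a closed, strongly connected set, and they all have the same $\Sigma=\Sigma(h)$. Let $\overline V$ and $\underline V$ be the supremum and infimum defining it.

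Since $r$ and $(1-\gamma)V_\gamma$ lie in $[0,1]$,
$$\Big|Q_\gamma(y,g)-\sum_{g'}P_G(y,g)(g')V_\gamma(P^{\rm MF}(y,g),g')\Big|\le1.$$
Consider one step to any chosen successor, and write $V$ and $V^+$ for the values before and after it. The successor has probability at least $\kappa$. Hence
$$\overline V-V^+\le\frac{\overline V-V+1}{\kappa}\quad\text{for an optimal decision},\qquad V^+-\underline V\le\frac{V-\underline V+1}{\kappa}\quad\text{for any feasible decision}.$$
In either case, a gap that starts at most $1$ is at most $(2/\kappa)^n$ after $n$ steps.

Fix an integer $m\ge1$ with $4C_1L_G(1-\eta)^m\le1/2$. Choose $(\hat\mu^1,h^1)$ with value within $1$ of $\overline V$, and $(\hat\mu^2,h^2)$ with value within $1$ of $\underline V$. Move the second population passively along a path from $h^2$ to $h^1$ of length at most $|\mathcal H|$. Then follow $m$ consecutive merging windows. Along them, the first population acts optimally and the second pursues it as in Lemma 2.

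The two populations end at the same vertex, at distance at most $4(1-\eta)^m$. Lemma 3 gives

$$\Sigma\le2(2/\kappa)^{|\mathcal H|+m\tau}+4C_1(1-\eta)^m(L_R+L_G\Sigma)\le2(2/\kappa)^{|\mathcal H|+m\tau}+4C_1L_R+\Sigma/2.$$

As $\Sigma$ is finite, the last term can be absorbed on the left. ∎

## Appendix F: Proof of Lemma 5

Put $L_t=L_R+L_G\Sigma(h_t)$. Given $\mathcal F_t$, the arms move independently, and $\hat\mu_{t+1}^N$ has mean $P^{\rm MF}(\hat y_t^N,g_t)$. It has at most $|\mathcal X|^2$ coordinates, whose variances sum to at most $1/N$. By Cauchy–Schwarz,
$$\mathbb E\big[|\hat\mu_{t+1}^N-P^{\rm MF}(\hat y_t^N,g_t)|_1\mid\mathcal F_t\big]\le|\mathcal X|/\sqrt N.$$
Both distributions belong to $\mathcal D(h_{t+1})$, and $g_{t+1}$ has conditional law $P_G(y_t^N,g_t)$. Lemma 3 therefore yields
$$\big|r_t+\gamma\,\mathbb E[W_{t+1}\mid\mathcal F_t]-Q_\gamma(y_t^N,g_t)\big|\le C_1L_t|\mathcal X|/\sqrt N.$$
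Since $Q_\gamma(y_t^N,g_t)\le W_t$ by (2), the first claim follows.

Under $\pi_\gamma$, we have $W_t=Q_\gamma(y^*,g_t)$. The lifts of $y^*$ and $y_t^N$ at $\hat\mu_t^N$ are at distance $|y^*-y_t^N|_1$, and $P^{\rm MF}$ does not increase this distance. Comparing in turn the rewards, the global kernels and the next distributions gives
$$W_t-Q_\gamma(y_t^N,g_t)\le(1+C_1)L_t|y^*-y_t^N|_1.$$
Together with (3), this proves the second claim. ∎

## Appendix G: Proof of Theorem 2

### G.1 Approximation Lemma

**Lemma 6.** *Algorithm 1 obeys the budgets. Given the history at the start of a block, with current state $(\hat\mu^N,g)$, its expected reward in the block is at least*
$$\Lambda_H(\hat\mu^N,g)-H\,\frac{20C_1}{b}\sqrt{K/N}.$$

*Proof.* All expectations are conditional on the history at the start of the block.

**Feasibility.** Let $s_0$ be the value of $s$ at the start of a window. The initialization and step (c) ensure $|\mathcal L|\le s_0$. During the window, $s$ does not decrease, so every follower agrees with its copy. If $s\le N$, the followers' $k$th cost is at most
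$$(N-s)b_k(g_t)+\Delta_t\le Nb_k(g_t)-bs/2.$$
The arms of $\mathcal E$ cost at most $bs/2$. If $s>N$, there are no followers, and $|\mathcal E|\le bN/2$. The budgets hold in both cases.

**Size of $\Delta_t$.** Given the past, the copies make independent transitions according to the $P^i$, whether or not their arms are followers. The global path is exogenous. Given that path, the copies are therefore independent of one another and of the ranks, and copy $i$ has state-action law $N\hat y_t(i,\cdot,\cdot)$. In particular, $A=\sum_i\bar c_{k,t}^i$ has conditional mean at most $Nb_k(g_t)$ and conditional variance at most $N/4$.

Next condition on the virtual costs, and put $Z_n=\sum_{{\rm rank}(i)\le n}(\bar c_{k,t}^i-A/N)$. The sequence $Z_n/(N-n)$, $n<N$, is a martingale (Serfling, 1974), since $\mathbb E[Z_{n+1}\mid Z_0,\dots,Z_n]=Z_n-Z_n/(N-n)$. For $m=\lfloor N/2\rfloor$, we have $\mathbb EZ_m^2\le m/4$. Doob's inequality gives
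$$\mathbb E\max_{n\le m}Z_n^2\le\frac{4N^2}{(N-m)^2}\,\mathbb EZ_m^2\le2N.$$
Reversing the ranks covers the remaining $n$, so $\mathbb E\max_nZ_n^2\le4N$.

For each $k$, the inner maximum in $\Delta_t$ lies between $0$ and $(A-Nb_k(g_t))^++\max_n|Z_n|$. Its $L_2$ norm is thus at most $3\sqrt N$. It follows that $\mathbb E\Delta_t\le3\sqrt{KN}$.

**Size of $s$.** Let $s_1$ and $s_2$ be the values of $s$ just before and just after step (c). Then $s_1\le s_0+\sum_t(2\Delta_t/b+1)$, where the sum runs over the window. If the window is not merging, then $\ell\le|\mathcal L|\le s_1$, so $s_2=s_1$.

Suppose that it is merging, and let $n_{\mathcal E}$ count the arms of $\mathcal E$ that end in agreement with their copies. Condition on the past, the global path and the virtual trajectories. Each arm and its copy stay in the sets $S_t^i$. The arms of $\mathcal E$ thus succeed independently, each with probability at least $\delta$. Hence $R=(\delta|\mathcal E|-n_{\mathcal E})^+$ has mean at most $\sqrt N/2$. Put $R=0$ for non-merging windows.

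An arm counted by $\ell$ either has rank in $(s',s_1]$, or belongs to $\mathcal L$ and is not counted by $n_{\mathcal E}$. Since $\delta|\mathcal E|\ge2\eta|\mathcal L|-1$,
$$\ell\le\eta s_1+1+|\mathcal L|-n_{\mathcal E}\le\eta s_1+(1-2\eta)|\mathcal L|+2+R\le(1-\eta)s_1+2+R.$$
The same bound holds for $s_2$. The window is merging with conditional probability at least $\kappa^\tau$, so
$$\mathbb Es_2\le(1-\eta\kappa^\tau)\,\mathbb Es_0+10\tau\sqrt{KN}/b.$$
Starting from $s=0$, this gives $\mathbb Es_0\le5C_1\sqrt{KN}/b$ in every window. Consequently, $\mathbb Es_1\le10C_1\sqrt{KN}/b$.

**Reward.** In each period, at most $s_1+|\mathcal L|\le2s_1$ arms are not followers. Followers earn their virtual rewards, and the expected virtual reward of the block is $\Lambda_H(\hat\mu^N,g)$. The lemma follows. ∎

### G.2 Proof of the Theorem

For any $N$-arm policy, set $\hat y_t=\mathbb E[\hat y_t^N\mid g_{0:t}]$. The budgets, rewards and transitions are linear. Moreover, given $g_{0:t}$, the state $g_{t+1}$ is independent of $\hat\mu_{t+1}^N$. Hence $\hat y$ is a plan with the same expected reward, and the optimal $T$-period reward is at most $\Lambda_T(\hat\mu_0,g_0)$. In a finite MDP, the optimal $T$-period reward divided by $T$ converges (Puterman, 1994, Section 9.4). Therefore $\rho_N^*\le\bar\rho$.

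Now let $T=nH$, and let $\hat\mu_t^*$ be the trajectory of an optimal $T$-period plan. Run this plan and $\pi^H$ on the same global path. At each time $lH$, both $\hat\mu_{lH}^*$ and $\hat\mu_{lH}^N$ lie in $\mathcal D(h_{lH})$, and their distance is at most $2$. By (4),

$$\Lambda_T(\hat\mu_0,g_0)\le\sum_{l<n}\mathbb E\Lambda_H(\hat\mu_{lH}^*,g_{lH})\le\sum_{l<n}\mathbb E\Lambda_H(\hat\mu_{lH}^N,g_{lH})+2C_1n.$$

Apply Lemma 6 to each block, divide by $T$, and take lower limits. We obtain
$$\bar\rho\le\rho_N(\pi^H)+\frac{2C_1}{H}+\frac{20C_1}{b}\sqrt{\frac KN}.\qquad∎$$
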